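\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Non-invertible Maxima of the\\ Moving Average Likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often the non-invertible critical points of the moving average likelihood are local maxima when the data come from an invertible Gaussian process. For a sample of size $n$, we prove that the MA($q$) likelihood has a local maximum with a unit root with probability $\exp(-(1+o(1))\sqrt{3n/2})$. The constant depends neither on $q$ nor on the true parameters. In a correctly specified model, the same formula gives the probability that the likelihood is multimodal in the autocovariances. We also find the exponent, $\sqrt{3n}$, of the MA($2$) probabilities simulated by Am\'endola and Riffo. Critical points with reciprocal real roots behave differently. For even $q$ and an open set of true parameters, they include spurious local maxima with probability tending to one.
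\end{abstract}

\section{Introduction}

Moving average (MA) models are usually fitted by maximum likelihood, and the fit can be non-invertible even when the observed process is not \cite{CL81,AT86}. Multimodal likelihoods occur already in order one and mislead standard software \cite{WI23}. Algebraically, the non-invertible critical points come from the singularities of the map from coefficients to autocovariances. Building on \cite{AP22}, Am\'endola and Riffo \cite{AR26} classified and counted the critical points on this singular locus for MA($1$) and MA($2$).

\begin{definition}
Let $a\in\RR^{q+1}\setminus\{0\}$ and $\Theta(x)=\sum_{k=0}^q a_kx^k$. The \emph{MA($q$) process} with coefficients $a$ is $\sum_k a_kZ_{t-k}$, where the $Z_t$ are independent standard normal variables. Its \emph{symbol} is the function $\gamma=|\Theta|^2$ on the unit circle. We call $a$ \emph{non-invertible} if $\Theta$ has a root on that circle.
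\end{definition}

The Fourier coefficients of $\gamma$ are the autocovariances. By the Fej\'er--Riesz theorem, the symbols form the cone of nonzero nonnegative cosine polynomials of degree at most $q$. Let $T(g)$ be the $n\times n$ Toeplitz matrix of Fourier coefficients of $g$. The log-likelihood of a sample $\y\in\RR^n$, normalized as in \cite{AR26}, is
\[
\ell=-\log\det T(\gamma)-\y^\top T(\gamma)^{-1}\y .
\]
Unless stated otherwise, local maxima are taken with respect to $a$. A local maximum on the cone of symbols gives a local maximum at each of its preimages.

Throughout, $\y=(Y_1,\dots,Y_n)^\top$ with $Y_t=\sum_{k=0}^r\theta_kZ_{t-k}$. Here $\theta(x)=\sum\theta_kx^k$ is a fixed real polynomial of degree $r$ with no roots in the closed unit disk, and we put $f=|\theta|^2$. We do not require $r\le q$ until Section~\ref{sec:other}.

In this work we ask which of the singular critical points are local maxima in a long series, and how often. Our main result is that, for every $q\ge1$ and every $\theta$,
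\begin{equation}\label{eq:main}
\PP(\ell\text{ has a non-invertible local maximum})=\exp\Bigl(-(1+o(1))\sqrt{3n/2}\Bigr).
\end{equation}
The closest earlier result that we know is due to Anderson and Takemura \cite{AT86}, who showed for MA($1$) that the probability decays faster than every power of $n$. The limit theory in \cite{DD96,DS11} concerns a different regime, where a true root lies within $O(1/n)$ of the circle and the probability does not tend to zero. For invertible MA($2$) data, \cite[Section~3.3]{AR26} gives Monte Carlo estimates at one non-invertible point. When $q=1$, formula \eqref{eq:main} is a calculation with two explicit quadratic forms. For larger $q$ there is a continuum of non-invertible models, whose roots can cluster at any scale, and we must show that none of them changes the constant.

We proceed by increasing order. Section~\ref{sec:1} treats the change of measure for MA($1$) that underlies our lower bounds. Section~\ref{sec:2} finds the exponent for the simulations of \cite{AR26} (Theorem~\ref{thm:ma2}). Section~\ref{sec:q} proves \eqref{eq:main} (Theorem~\ref{thm:main}). Section~\ref{sec:other} deduces the probability of multimodality (Corollary~\ref{cor:modes}) and shows that maxima with reciprocal real roots persist (Theorem~\ref{thm:spurious}).

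We identify a sequence $(u_t)$ with $\sum u_tx^t$, and vectors in $\RR^n$ with sequences supported on $[1,n]$. We write $\|u\|_I$ for the $\ell^2$ norm over $t\in I$, and $\check F(x)=F(1/x)$. An integral without limits is an average over the unit circle. Thus $v^\top T(|F|^2)v=\|Fv\|^2$. Constants may depend on $q$, $\theta$ and the parameter $\kappa$ below, and estimates on an event are uniform over that event.

\section{Model MA(1)}\label{sec:1}

Among the symbols $\sigma^2g$ with $g$ fixed, $\ell$ has a single critical point, the maximum $\sigma^2=\y^\top T(g)^{-1}\y/n$. Put $v=T(g)^{-1}\y$. At this point, the derivative of $\ell$ in the direction of a cosine polynomial $\delta$ is $\sigma^{-4}$ times
\begin{equation}\label{eq:score}
v^\top T(\delta)v-\frac1n\tr\bigl(T(g)^{-1}T(\delta)\bigr)\,v^\top T(g)v .
\end{equation}

The matrix $\Delta=T(|1-x|^2)$ is diagonal in the orthonormal sine basis, with eigenvalues $\lambda_k=4\sin^2(\omega_k/2)$, where $\omega_k=k\pi/(n+1)$. It satisfies $\tr\Delta^{-1}=n(n+2)/6$; see \cite[Lemma~2.3]{AR26}. For $\kappa>0$ define the event
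\[
\cE_n(\kappa)=\Bigl\{\y^\top\Delta^{-2}\y\le \frac n{\kappa^2}\,\y^\top\Delta^{-1}\y,\quad 0<\|\y\|^2\le n^{-1/4}\,\y^\top\Delta^{-1}\y\Bigr\}.
\]
If $\kappa>\sqrt6$, then \eqref{eq:score} with $\delta=1$ shows that on this event the MA($1$) likelihood has a local maximum with $a_0=-a_1$. We bound its probability by the usual change of measure. Put
\[
G(s)=\frac{s^4}{s^4-s^2+1},\qquad s_k=\frac{\sqrt{n\lambda_k}}{\kappa}.
\]
Let $\QQ_\kappa$ be the centered Gaussian law under which the sine coordinates of $\y$ are independent, with variances $f(e^{i\omega_k})G(s_k)$.

\begin{lemma}\label{lem:tilt}
The relative entropy is $\mathrm{KL}(\QQ_\kappa\|\PP)=(\kappa/2+o(1))\sqrt n$. Under $\QQ_\kappa$, the mean of $\|\y\|^2$ is $O(n)$, the covariance matrix of $\Delta^{-1}\y$ has norm $O(n^2)$, and
\[
\y^\top\Delta^{-1}\y\sim\frac{f(1)\,n^{3/2}}{2\kappa},\qquad
\y^\top\Delta^{-2}\y\sim\frac{f(1)\,n^{5/2}}{2\kappa^3}
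\]
in mean and in probability. Moreover, $\PP(\cE_n(\kappa))\ge\exp(-(\kappa/2+o(1))\sqrt n)$.
\end{lemma}

\begin{proof}
We have $s_k\asymp k/\sqrt n$, and $s_k\sim\pi k/(\kappa\sqrt n)$ for $k=o(n)$. Hence
\begin{equation}\label{eq:riemann}
\frac1{\sqrt n}\sum_kH(s_k)\longrightarrow\frac\kappa\pi\int_0^\infty H(s)\,ds
\end{equation}
if $H$ is continuous, $O(|\log s|)$ at $0$ and $O(s^{-2})$ at infinity. Inserting the factor $f(e^{i\omega_k})$ multiplies the limit by $f(1)$. The integrals that we need are
\[
\int_0^\infty\frac{G}{s^2}\,ds=\int_0^\infty\frac{G}{s^4}\,ds=\frac\pi2,\qquad
\int_0^\infty(G-1)\,ds=0,\qquad \int_0^\infty\log\frac1G\,ds=\pi .
\]
The first two give the means of the quadratic forms. Each form is a weighted sum of independent $\chi^2_1$ variables in which every weight is $O(n^{-1/2})$ times the total. This gives convergence in probability. The two $O$-bounds hold because $G$ and $G/s^4$ are bounded.

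Let $T'$ be diagonal in the sine basis with eigenvalues $f(e^{i\omega_k})$. Then $T(f)-T'$ is supported in two $r\times r$ corners, and both matrices have spectrum in $[\min f,\max f]$. Replacing $T(f)$ by $T'$ therefore changes the relative entropy by $O(1)$. So it equals $\frac12\sum_k(G-1-\log G)(s_k)+O(1)$, and \eqref{eq:riemann} applies.

Finally, for any event $E$ and law $\QQ$,
\begin{equation}\label{eq:entropy}
\log\PP(E)\ge-\frac{\mathrm{KL}(\QQ\|\PP)+\log2}{\QQ(E)} .
\end{equation}
For $\kappa'>\kappa$ we have $\QQ_{\kappa'}(\cE_n(\kappa))\to1$. Now let $\kappa'\downarrow\kappa$.
\end{proof}

\section{Model MA(2)}\label{sec:2}

The MA($2$) likelihood has a pair of critical points proportional to $(1,0,-1)$ \cite[Theorem~3.5]{AR26}. Table~4 of that paper records how often they are local maxima for data with $\theta=1+\theta_2x^2$.

\begin{theorem}\label{thm:ma2}
Let $\theta=1+\theta_2x^2$ with $|\theta_2|<1$. The critical points proportional to $(1,0,-1)$ are local maxima with probability $\exp(-(1+o(1))\sqrt{3n})$.
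\end{theorem}

\begin{proof}
The odd and even subsamples are independent MA($1$) samples, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. The matrix $\Sigma=T(|1-x^2|^2)$ is the direct sum of their matrices $\Delta$. Put $v=\Sigma^{-1}\y$ and $K=\tr\Sigma^{-1}/n\sim n/12$.

The multiples of $1-\rho x^2$ realize the direction $\delta=1$. At a local maximum, \eqref{eq:score} therefore gives $W:=\|v\|^2-K\,\y^\top\Sigma^{-1}\y\le0$. The sine coordinates of the subsamples are independent, with variances $\varphi_k=|1+\theta_2e^{i\omega_k}|^2$. With $\varphi_0=(1+\theta_2)^2$ and $s_k^2=K\lambda_k$, we obtain
\[
\PP(W\le0)\le\mathbb E\,e^{-W/(2\varphi_0K^2)}=\prod_k\Bigl(1+\frac{\varphi_k}{\varphi_0}(s_k^{-4}-s_k^{-2})\Bigr)^{-1/2},
\]
where the product runs over both subsamples. Since $\varphi_k/\varphi_0$ is bounded and tends to $1$ for bounded $s_k$, the expressions in parentheses exceed $1/2$ for large $n$. The Riemann sums \eqref{eq:riemann}, with size $n/2$ and $\kappa=\sqrt6$, show that each subsample contributes $\exp(-(1+o(1))\sqrt{3n}/2)$.

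For the lower bound, give the subsamples independent laws $\QQ_\kappa$ with $\kappa>\sqrt6$. The relative entropy is $(\kappa+o(1))\sqrt{n/2}$. By Lemma~\ref{lem:tilt}, $W/n^{5/2}$ converges in probability to a negative constant. The inner product $\langle v,xv\rangle$ is bilinear in the two subsamples, so it has mean zero and variance $O(n^{2}\cdot n^{5/2})=o(n^5)$. For $\delta=|1\pm x|^2$, expression \eqref{eq:score} equals $2W\pm2\langle v,xv\rangle$. Both values are thus negative with probability tending to one. All nearby symbols have the form $\sigma^2(|1-x|^2+s)(|1+x|^2+s')$ with $s,s'\ge0$, so the point is then a local maximum. Apply \eqref{eq:entropy} and let $\kappa\downarrow\sqrt6$.
\end{proof}

\begin{remark}
For $\theta_2=0$ and $n=10,25,50$, the frequencies in \cite{AR26} are $9.84\%$, $1.03\%$ and $0.05\%$. As a function of $\sqrt n$, their logarithms have successive slopes of about $-1.2$ and $-1.5$. The asymptotic coefficient is $-\sqrt3\approx-1.73$.
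\end{remark}

\section{Model MA($q$)}\label{sec:q}

\begin{theorem}\label{thm:main}
For every $q\ge1$ and every $\theta$, the probability that the \emph{MA($q$)} likelihood has a non-invertible local maximum is $\exp(-(1+o(1))\sqrt{3n/2})$.
\end{theorem}

For the upper bound, we show that a local maximum with a root near the circle produces a linear predictor of the true innovations that explains a fraction $(1-o(1))\sqrt{6/n}$ of their sum of squares. Such a predictor is unlikely to exist. For the lower bound, we extend a non-invertible maximum from MA($1$) to MA($q$).

\subsection{Score Inequalities}

Let $\cA_q$ be the compact set of real polynomials $\alpha=\prod_{j=1}^q(1-z_jx)$ with all $|z_j|\le1$. Every symbol is uniquely $\sigma^2|\alpha|^2$ with $\alpha\in\cA_q$. We put
\[
\alpha_j=\frac{\alpha}{1-z_jx},\qquad v=T(|\alpha|^2)^{-1}\y,\qquad e=\alpha v,\qquad R(\alpha)=\y^\top v=\|e\|^2 .
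\]
Maximizing over $\sigma$ leaves, up to a constant, the profile likelihood $-\log\det T(|\alpha|^2)-n\log R(\alpha)$. We can write $T(|\alpha|^2)=U^\top U+E$, where $U$ is the unit lower triangular Toeplitz matrix of $\alpha$, and $E\succeq0$ has rank at most $q$ and bounded norm. Since $\|U^{-1}\|\le n^q$,
\begin{equation}\label{eq:poly}
\|T(|\alpha|^2)^{-1}\|\le n^{2q},\qquad 0\le\log\det T(|\alpha|^2)\le C\log n .
\end{equation}

\begin{lemma}\label{lem:score}
At a local maximum of $\ell$, we have for every $j$
\[
\|\alpha_jv\|^2\le K_j\|e\|^2,\qquad K_j=\frac1n\min\Bigl\{\frac{(n+q)^2}{6|z_j|},\ \frac{n+q}{1-|z_j|^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\delta=|\alpha_j|^2+|\bar\alpha_j|^2$, where the bar conjugates the coefficients. Adding $s\delta$ to the symbol, for small $s>0$, changes only the symbol of the real linear or quadratic factor of $\Theta$ that belongs to $z_j$. The roots of that factor stay real in the linear case and non-real in the quadratic case. Choosing them close to the old roots gives a real polynomial close to $\Theta$ with the new symbol. So \eqref{eq:score} is nonpositive for this $\delta$. Its two summands contribute equally, because $v$ and $T(|\alpha|^2)$ are real.

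It remains to bound $\tr(T(|\alpha|^2)^{-1}T(|\alpha_j|^2))$. This is the squared Hilbert--Schmidt norm of division by $1-z_jx$ on the space $\alpha\,\CC^n$. Enlarging this space to $(1-z_jx)\CC^{n+q-1}$ bounds it by
\[
\sum_{k=1}^{n+q-1}\bigl|1-|z_j|e^{ik\pi/(n+q)}\bigr|^{-2}.
\]
The inequality $|1-\rho e^{i\omega}|^2\ge\rho|1-e^{i\omega}|^2$ and the formula for $\tr\Delta^{-1}$ give the first bound. The terms decrease in $k$, so comparison with an integral gives the second.
\end{proof}

We will read the series from both ends. For $t\in\mathbb Z$ put
\[
y^{(1)}_t=Y_t,\qquad y^{(2)}_t=Y_{n+1-t},\qquad v^{(1)}_t=v_t,\qquad v^{(2)}_t=v_{n+1-t}.
\]
Then $|\alpha|^2v^{(i)}=y^{(i)}$ on $[1,n]$. Each $\eps^{(i)}=y^{(i)}/\theta$ is a sequence of independent standard normal variables, and $\eps^{(i)}_t$ depends only on the $y^{(i)}_s$ with $s\le t$. Let $\cG_n$ be the event that
\[
\Bigl|\sum_{t\in I}\eps^{(i)}_t\eps^{(i)}_{t-h}-|I|\,\mathbf 1_{h=0}\Bigr|\le n^{4/5}
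\]
for $i=1,2$, all $0\le h\le n$ and all intervals $I\subset[-n,n]$. Bernstein's inequality for Gaussian quadratic forms and a union bound give $\PP(\cG_n^c)\le C\exp(-n^{3/5}/C)$. On $\cG_n$, for polynomials $F$ of bounded degree and intervals $I\subset[1,n]$,
\begin{equation}\label{eq:white}
\|F\eps^{(i)}\|_I^2=\bigl(|I|+O(n^{4/5})\bigr)\|F\|^2 .
\end{equation}

We also use the finite Blaschke product
\[
\beta=\frac{x^q\check\alpha}{\alpha}=\prod_j\frac{x-\bar z_j}{1-z_jx},
\]
whose factors with $|z_j|=1$ are constants. Multiplication by $\beta$, or by one of its factors, is a causal isometry of $\ell^2(\mathbb Z)$. Therefore
\begin{equation}\label{eq:causal}
\|\beta u\|_{\le t}\le\|u\|_{\le t}.
\end{equation}

\begin{lemma}\label{lem:large}
Consider a sequence of samples in $\cG_n$ and polynomials $\alpha\in\cA_q$, with $n\to\infty$ and $\max_j|z_j|\to1$. Then
\begin{enumerate}
\item[i)] $\|e\|^2/n\to\infty$;
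\item[ii)] $\|\check\alpha v^{(i)}\|_{\le L}=o(\|e\|)$ for each fixed $L$, and $\||\alpha|^2v\|=o(\|e\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $|z_j|\to1$ and $w=\alpha_j\check\alpha v$. Then $\|w\|\le2^q\|e\|$ and $\y=(1-z_jx)w$ on $[1,n]$. Fix $k$ and put $F=\sum_{h=0}^{k-1}(z_jx)^h$. On $[k,n]$ we have $F\theta\eps^{(1)}=(1-z_j^kx^k)w$. So \eqref{eq:white} gives $4\|w\|^2\ge(1-o(1))\,nk\min f$, and $k$ is arbitrary.

ii) We have $\check\alpha e=\y$ on $[1,n]$, and $\|\y\|=o(\|e\|)$ by i). Pass to a subsequence on which $\alpha\to\alpha_\infty$ and $e/\|e\|\to\xi$ coordinatewise. Then $\xi\in\ell^2$ and $\check\alpha_\infty\xi=0$ on $t\ge1$. Each factor $1-z/x$ with $|z|\le1$ is injective on $\ell^2(t\ge1)$, since $\xi_t=z\xi_{t+1}$ makes $|\xi_t|$ nondecreasing. So $\xi=0$. As $\check\alpha v=x^{-q}\beta e$, inequality \eqref{eq:causal} gives $\|\check\alpha v\|_{\le L}\le\|e\|_{\le L+q}=o(\|e\|)$. The same argument applies to the reversed sample. These two estimates bound the entries of $|\alpha|^2v$ outside $[1,n]$, and inside it equals $\y$.
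\end{proof}

\subsection{The Upper Bound}

Fix $L=4q+r+2$. A \emph{split} is a pair of integers $n_1,n_2\ge n/4$ with $n_1+n_2=n-L$. Call a pair $u=(u^{(1)},u^{(2)})$ of real sequences \emph{admissible} if there is an $A\in\cA_{2q}$ such that, for $i=1,2$,
\[
Au^{(i)}=\eps^{(i)}\ \text{ on }(L,n],\qquad |u^{(i)}_t|\le n^{2q+1}\ \text{ for }L-2q<t\le L .
\]
Given a split and a complex polynomial $F$ of degree less than $2q$, put
\[
\|F\|_u^2=\sum_{i=1}^2\|Fu^{(i)}\|^2_{[L,n_i]},\qquad
\Lambda(F)=\sum_{i=1}^2\sum_{t=L}^{n_i}(Fu^{(i)})_t\,\eps^{(i)}_{t+1}.
\]
On $\cG_n$, for large $n$ and $n/4\le t\le n$, multiplying by $A$ and using \eqref{eq:white} gives
\begin{equation}\label{eq:gram}
\|Fu^{(i)}\|_{[L,t]}\ge4^{-q}\|F\eps^{(i)}\|_{[L+2q,t]}\ge\sqrt n\,\|F\|/C .
\end{equation}
The next lemma uses the standard exponential martingale for self-normalized sums; see \cite{PLS09}.

\begin{lemma}\label{lem:mart}
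Let $\cH_n(\kappa)$ be the event that $\cG_n$ holds and that $|\Lambda(F)|^2\le\kappa\sqrt n\,\|F\|_u^2$ for all splits, all admissible $u$ and all $F$. Then $\PP(\cH_n(\kappa)^c)\le n^Ce^{-\kappa\sqrt n/2}$ for large $n$.
\end{lemma}

\begin{proof}
Fix a split, $A$, the $4q$ initial values of $u$, and a real $F$. The variables $\eps^{(1)}_t$ with $t\le n_1+1$ depend on the $Y_s$ with $s\le n_1+1$. The variables $\eps^{(2)}_t$ with $t\le n_2+1$ depend on those with $s\ge n_1+L$. The two families are therefore independent. Moreover, $(Fu^{(i)})_t$ depends only on the $\eps^{(i)}_s$ with $s\le t$. Hence $W=\Lambda(F)-\frac12\|F\|_u^2$ satisfies $\mathbb E\,e^W=1$.

Suppose that $\cG_n$ holds and the inequality fails. It then fails for a real $F$, which we scale so that $\|F\|_u^2=\kappa\sqrt n<\Lambda(F)$. Then $W>\kappa\sqrt n/2$, and $\|F\|\le1$ by \eqref{eq:gram}.

The coefficients of $A$ and $F$ and the initial values range over a set of bounded dimension and diameter $n^{O(1)}$. The first $n$ coefficients of $1/A$ are $n^{O(1)}$. So on $\cG_n$ the solutions $u^{(i)}$, and hence $W$, have size and Lipschitz constant $n^{O(1)}$ on this set. Thus $W>\kappa\sqrt n/2-1$ at a point of a fixed net of $n^{O(1)}$ points. Markov's inequality and a union bound over the net and the splits finish the proof.
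\end{proof}

To treat all root configurations at once, we bound a departure from normality in the sense of Henrici \cite{Hen62}.

\begin{lemma}\label{lem:schur}
Let $M$ be an upper triangular $d\times d$ matrix with diagonal entries $0<|\zeta_1|\le\dots\le|\zeta_d|\le1$, and let $N_k$ be the $k$-th row of its strictly upper triangular part. Suppose that $M^*M\preceq I+E$, where $E\succeq0$ has trace $\tau$. Then for every $k$,
\[
\sum_{l\ge k}\|N_l\|^2\le\bigl(\tau+2d\log(1/|\zeta_k|)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $B$ be the block of $M$ with indices $l\ge k$, and let $\mu_i$ be the eigenvalues of $BB^*$. This is a principal submatrix of $MM^*$, which is unitarily equivalent to $M^*M$. So $\sum(\mu_i-1)_+\le\tau$. Also $\sum\log\mu_i=\sum_{l\ge k}\log|\zeta_l|^2=:-s$, where $s\le2d\log(1/|\zeta_k|)$. Since $|\zeta|^2\ge1+\log|\zeta|^2$,
\[
\sum_{l\ge k}\|N_l\|^2=\sum_i\mu_i-\sum_{l\ge k}|\zeta_l|^2\le\sum_i(\mu_i-1-\log\mu_i).
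\]
A term with $\mu_i\ge1$ is at most $(\mu_i-1)^2/2$, so these terms total at most $\tau^2/2$. A term with $\mu_i<1$ is at most $(\log\mu_i)^2/2$, and the corresponding $|\log\mu_i|$ sum to at most $\tau+s$. The total is at most $(\tau+s)^2$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\kappa<\sqrt6$. There is an $\eta>0$ such that for large $n$, on $\cH_n(\kappa)$, every local maximum of $\ell$ satisfies $\max_j|z_j|\le1-\eta$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of samples in $\cH_n(\kappa)$ and local maxima with $n\to\infty$ and $\max|z_j|\to1$. Passing to a subsequence, assume that all $z_j$ converge and that $|z_j|\to1$ exactly for $j\le m$. Put $b=\prod_{j\le m}(1-z_jx)$, $c=\alpha/b$ and $A=b^2$. For large $n$ these polynomials are real, and $|c|$ is bounded away from zero on the circle.

\medskip
\emph{Step 1: an admissible pair.} Let $V^{(i)}=x^{-q}\beta v^{(i)}$. Then $\alpha^2V^{(i)}=|\alpha|^2v^{(i)}$, which equals $\theta\eps^{(i)}$ on $[1,n]$. Dividing by $c^2$ and using Lemma~\ref{lem:large} gives $\|AV^{(i)}\|=o(\|e\|)$.

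The limit of $A$ has degree $2m$ and all its roots on the circle. It is therefore coprime to $\theta$ and to the limit of $c$. So $P_1\theta+P_2A=1$ for real polynomials with $\deg P_1<2m$, $\deg P_2<r$ and bounded coefficients. Define
\[
u^{(i)}=P_1c^2V^{(i)}+P_2\eps^{(i)}.
\]
Then $Au^{(i)}=\eps^{(i)}$ on $(L,n]$. The initial values are $O(n^{2q+1/2})$ by \eqref{eq:poly}, so $u$ is admissible.

For $F=\alpha$ or $F=\alpha_j$, let $[F]$ be the polynomial of degree less than $2m$ with $[F]P_1c^2\equiv F$ modulo $A$. Its coefficients are bounded, and so are those of $([F]P_1c^2-F)/A$. Consequently
\begin{equation}\label{eq:transfer}
\bigl\|[F]u^{(i)}-FV^{(i)}\bigr\|_{[1,n]}=O\bigl(\|AV^{(i)}\|+\sqrt n\bigr)=o(\|e\|).
\end{equation}

\emph{Step 2: a split.} Let $D(t)=\|e\|_{\le t+L}^2-\|\check\alpha v\|_{\le t}^2$. Since $\check\alpha v=x^{-q}\beta e$, this is nonnegative by \eqref{eq:causal}. On the circle, $x\beta'/\beta=\sum_j(1-|z_j|^2)/|1-z_jx|^2$. Summation by parts and Parseval's identity give
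\begin{align*}
\sum_{t\in\mathbb Z}D(t)&=\sum_t(t-q)|(\beta e)_t|^2-\sum_t(t-L)|e_t|^2\\
&=(L-q)\|e\|^2+\int\frac{x\beta'}{\beta}|e|^2
=(L-q)\|e\|^2+\sum_j(1-|z_j|^2)\|\alpha_jv\|^2 .
\end{align*}
This is $O(\|e\|^2)$ by Lemma~\ref{lem:score}. So $D(t)\le n^{-1/2}\|e\|^2$ for all but $O(\sqrt n)$ values of $t$.

Next, let $\Gamma_t$ be the Gram matrix of $F\mapsto\|Fu^{(i)}\|^2_{[L,t]}$ on polynomials of degree less than $2m$. Then $\det\Gamma_{t+1}=(1+\rho^{(i)}_t)\det\Gamma_t$, where
\[
\rho^{(i)}_t=\max_{F\ne0}\,|(Fu^{(i)})_{t+1}|^2\big/\|Fu^{(i)}\|^2_{[L,t]} .
\]
For $n/4\le t\le n$ we have $1\le\det\Gamma_t\le n^C$, by \eqref{eq:gram} and the polynomial bound on $u$. So $\rho_t^{(i)}\le n^{-2/3}$ for all but $O(n^{2/3}\log n)$ of these $t$. We can therefore fix a split with
\[
D(n_1)=o(\|e\|^2),\qquad \rho^{(1)}_{n_1}\le n^{-2/3},\qquad\rho^{(2)}_{n_2}\le n^{-2/3}.
\]

\emph{Step 3: the score inequalities in the norm $\|\cdot\|_u$.} Put $p=[\alpha]$ and $p_j=[\alpha_j]$ for $j\le m$. We claim that
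\begin{equation}\label{eq:norms}
\|p\|_u=(1+o(1))\|e\|,\qquad \|p_j\|_u^2\le(1+o(1))K_j\|e\|^2 .
\end{equation}
We have $\alpha V^{(i)}=\check\alpha v^{(i)}$ and $(\check\alpha v^{(2)})_t=e_{n+1-t}$. Hence $\sum_i\|\alpha V^{(i)}\|^2_{\le n_i}=\|e\|^2-D(n_1)$. The entries with $t<L$ are negligible by Lemma~\ref{lem:large}, so \eqref{eq:transfer} gives the first claim.

For the second, let $w_t$ be the complex conjugate of $(\alpha_jv)_{n+1-t}$. Then
\[
\alpha_jV^{(1)}=x^{-q}\beta\cdot\alpha_jv,\qquad \alpha_jV^{(2)}=x^{-1}\,\frac{x-\bar z_j}{1-z_jx}\cdot w .
\]
By \eqref{eq:causal} and Lemma~\ref{lem:score},
\[
\sum_i\|\alpha_jV^{(i)}\|_{\le n_i}^2\le\|\alpha_jv\|^2_{\le n_1+q}+\|\alpha_jv\|^2_{\ge n_1+L}\le K_j\|e\|^2 .
\]
As $K_j\to\infty$, the second claim also follows from \eqref{eq:transfer}.

\medskip
\emph{Step 4: the shift is almost a contraction.} Represent $\CC[x]/(A)$ by the polynomials of degree less than $2m$, with the norm $\|\cdot\|_u$. Let $M$ be multiplication by $x^{-1}$. Its eigenvalues are $z_1,\dots,z_m$, each listed twice. From $F=x\,MF+F(0)A$ we get
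\[
(Fu^{(i)})_{t+1}=\bigl((MF)u^{(i)}\bigr)_t+F(0)\eps^{(i)}_{t+1}\qquad(L\le t\le n_i).
\]
Sum the squared moduli over $t$ and $i$, and minimize the right side over the coefficient of $\eps^{(i)}_{t+1}$. With $\nu=\sum_i\|\eps^{(i)}\|^2_{(L,n_i+1]}\sim n$, this gives
\[
\|MF\|_u^2\le\|F\|_u^2+\sum_i|(Fu^{(i)})_{n_i+1}|^2+\frac{|\Lambda(MF)|^2}{\nu}.
\]
So $M^*M\preceq I+E$, where $E$ is a sum of three positive semidefinite forms of rank at most one. By Step~2 and the definition of $\cH_n(\kappa)$, its trace satisfies $\tau\le2n^{-2/3}+\kappa\sqrt n\,\|M\|^2/\nu$. Since $\|M\|^2\le1+\tau$, we obtain
\[
\tau\le(\kappa+o(1))/\sqrt n .
\]
As $|\det M|\to1$, all singular values of $M$ tend to $1$. In particular $\|Mp\|_u\sim\|e\|$.

\medskip
\emph{Step 5: conclusion.} Choose an orthonormal basis in which $M$ is upper triangular, with its diagonal entries $\zeta_k=z_{j(k)}$ ordered as in Lemma~\ref{lem:schur}. Since $p\equiv(1-z_jx)p_j$ modulo $A$, we have
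\[
Mp=(M-z_j)\,p_j\qquad\text{for every }j\le m .
\]
The $k$-th row of $M-z_{j(k)}$ is $N_k$. So the $k$-th coordinate of $Mp$ is $N_k\,p_{j(k)}$. The Cauchy--Schwarz inequality and \eqref{eq:norms} now give
\[
1-o(1)\le\sum_kK_{j(k)}\|N_k\|^2 .
\]
Put $\eta_k=1-|\zeta_k|$, which tends to zero. If $\eta_k>n^{-3/4}$, then $K_{j(k)}\le2/\eta_k$, and by Lemma~\ref{lem:schur} the $k$-th term is $O(\tau^2/\eta_k+\eta_k)=o(1)$. The remaining indices form a final segment, on which $K_{j(k)}\le(1+o(1))n/6$. By Lemma~\ref{lem:schur} again, they contribute at most
\[
(1+o(1))\,\frac n6\,\bigl(\tau+O(n^{-3/4})\bigr)^2\le\frac{\kappa^2}6+o(1).
\]
This contradicts $\kappa<\sqrt6$.
\end{proof}

\subsection{The Lower Bound}

The maxima that we construct lie near a polynomial that does not depend on the true process.

\begin{proposition}\label{prop:lower}
Let $\kappa>\sqrt6$. For large $n$, on $\cE_n(\kappa)$, the likelihood has a local maximum $\sigma^2|\alpha|^2$ on the cone of symbols with $\alpha(1)=0$ and $\alpha=(1-x)(1+x)^{q-1}+o(1)$.
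\end{proposition}

\begin{proof}
Put $m=q-1$, $w=\Delta^{-1}\y$ and $h=(1-x)w$. Then $h$ is supported on $[1,n+1]$, its entries sum to zero, and $h_t-h_{t+1}=Y_t$ on $[1,n]$. On $\cE_n(\kappa)$ we have $\|w\|^2\le n\|h\|^2/\kappa^2$ and $\|\y\|=o(\|h\|)$. Thus
\[
\max_th_t^2\le\frac{\|h\|^2}{n+1}+2\|h\|\|\y\|=o(\|h\|^2),\qquad\text{and so}\qquad\|(1-x)h\|=o(\|h\|).
\]
In particular, the probability densities $|h|^2/\|h\|^2$ on the circle concentrate at $x=1$.

Among the polynomials $\alpha=(1-x)b$ with $b\in\cA_m$, choose one that maximizes the profile likelihood. We first locate it. For any $\alpha$, a sequence $\xi\in\ell^2(\mathbb Z)$ with $\check\alpha\xi=\y$ on $[1,n]$ satisfies $\langle\xi,e\rangle=\|e\|^2$, so $R(\alpha)\le\|\xi\|^2$. For fixed $0<\rho<1$, taking $\xi=h/(1+\rho/x)^m$ gives
\[
R\bigl((1-x)(1+\rho x)^m\bigr)\le\bigl((1+\rho)^{-2m}+o(1)\bigr)\|h\|^2 .
\]
By \eqref{eq:poly}, our maximizer minimizes $R$ in this family up to a factor $1+o(1)$. Letting $\rho\uparrow1$ shows that it has $\|e\|\le(2^{-m}+o(1))\|h\|$.

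Put $S=bv$, so that $e=(1-x)S$. The second difference of $\check bS-w$ vanishes on $[1,n]$. So this sequence is affine on $[0,n+1]$, and $\check be-h$ is constant on $[1,n+1]$. Pairing with $h$ gives
\[
\|h\|^2=\langle e,bh\rangle=b(1)\langle e,h\rangle+o(\|h\|^2).
\]
Since $0\le b(1)\le2^m$, this forces $b(1)\to2^m$ and $\|2^me-h\|=o(\|h\|)$. The first limit implies $b\to(1+x)^m$. The second implies $\max|e_t|=o(\|h\|)$.

Now $S$ is supported on $[1,n+m]$ and has increments $e_t$. Its entries within a bounded distance of either end are therefore $o(\|h\|)$. Hence the boundedly many nonzero entries of $\check bS-w$ outside $[1,n]$ are $o(\|h\|)$, and by affinity so are all its entries. Also $\|\check bS-b(1)S\|=O(\|e\|)$. It follows that $\|b(1)S-w\|=o(\sqrt n\,\|h\|)$, and thus
\[
\|S\|^2\le(1+o(1))\,\frac n{\kappa^2}\,\|e\|^2 .
\]

Fix $k$ and let $\xi$ lie in the span of the first $k$ sine vectors. Then $\|(1-x)\xi\|\le(k\pi/n)\|\xi\|$. So $\|b\xi\|\ge(2^m-o(1))\|\xi\|$ and $\|\alpha\xi\|\le2^m(k\pi/n)\|\xi\|$. By the min--max principle, the $k$-th largest eigenvalue of $T(|\alpha|^2)^{-1}T(|b|^2)$ is at least $(1-o(1))n^2/(k\pi)^2$. All its eigenvalues are positive, so its trace is at least $(1-o(1))n^2/6$. As $\kappa^2>6$, expression \eqref{eq:score} is negative for $\delta=|b|^2$.

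Viewed as a polynomial in $|1-x|^2$, our symbol has a simple zero at $0$. Every nearby symbol is therefore $(|1-x|^2+s)g$, where $s\ge0$ is small and $g$ is an MA($m$) symbol near $\sigma^2|b|^2$. In this neighborhood $\ell$ decreases in $s$. At $s=0$ it is at most its value at our point, by the choice of $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mart} and Proposition~\ref{prop:upper}, the probability is at most $\exp(-(\kappa/2+o(1))\sqrt n)$ for each $\kappa<\sqrt6$. By Lemma~\ref{lem:tilt} and Proposition~\ref{prop:lower}, it is at least this expression for each $\kappa>\sqrt6$. Let $\kappa\to\sqrt6$.
\end{proof}

\section{Other Local Maxima}\label{sec:other}

We now assume $r\le q$, so that $f$ is an MA($q$) symbol. Away from the unit circle, the likelihood is governed by its Whittle limit $\ell_\infty(\gamma)=-\int(\log\gamma+f/\gamma)$. The uniqueness of its critical point is due to \AA str\"om and S\"oderstr\"om \cite{AS74}. We need the following uniform version.

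\begin{lemma}\label{lem:whittle}
On $\cG_n$, the function $\ell/n$ and its first two derivatives in $\gamma$ converge to those of $\ell_\infty$, uniformly on compact sets of positive symbols. The only critical point of $\ell_\infty$ is its global maximum $f$, where the Hessian is negative definite.
\end{lemma}

\begin{proof}
Fix $\gamma>0$, and approximate $1/t$ and $\log t$ by polynomials $F$ on the range of $\gamma$. The matrix $F(T(\gamma))-T(F\circ\gamma)$ has boundedly many nonzero entries, all bounded. On $\cG_n$ we have $\max_{t\in[1,n]} Y_t^2=o(n)$, and $\y^\top T(g)\y/n\to\int fg$ for each cosine polynomial $g$. This proves pointwise convergence. The first three derivatives of $\ell/n$ are uniformly bounded on compact sets, so the Arzel\`a--Ascoli theorem gives the first claim. The derivative of $\ell_\infty$ in the direction $f-\gamma$ is $\int(f-\gamma)^2/\gamma^2$, and its Hessian at $f$ is $\delta\mapsto-\int\delta^2/f^2$.
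\end{proof}

\begin{corollary}\label{cor:modes}
The probability that $\ell$ has more than one local maximum on the cone of \emph{MA($q$)} symbols is $\exp(-(1+o(1))\sqrt{3n/2})$.
\end{corollary}

\begin{proof}
Let $\kappa<\sqrt6$. On $\cH_n(\kappa)$, every local maximum has $|z_j|\le1-\eta$ by Proposition~\ref{prop:upper}, and then $\sigma^2=R(\alpha)/n\asymp1$. So all of them lie in a fixed compact set of positive symbols. By Lemma~\ref{lem:whittle}, for large $n$ they lie in a ball around $f$ on which $\ell$ is strictly concave, so there is at most one. Conversely, let $\kappa>\sqrt6$. On $\cG_n\cap\cE_n(\kappa)$ there is one local maximum near $f$ and another given by Proposition~\ref{prop:lower}. Since $\PP(\cG_n^c)$ is negligible, the claim follows as before.
\end{proof}

The map $a\mapsto\gamma$ is also singular where $\Theta$ has reciprocal roots off the circle. Such points can be local maxima in $a$ without being critical in $\gamma$. Repeated roots create critical points in a similar way for linear convolutional networks \cite{KMMT22}.

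\begin{theorem}\label{thm:spurious}
Let $q$ be even, and suppose that $\theta$ has degree $q$ and no real roots. With probability at least $1-C\exp(-n^{3/5}/C)$, for each odd $k<q$ the likelihood has a local maximum $a\in\RR^{q+1}$ such that
\begin{enumerate}
\item[i)] $\Theta$ has exactly $k$ roots in the open unit disk and none on the circle;
\item[ii)] $\Theta=(1-zx)(x-z)\Theta_1$ with $-1<z<1$ and $\deg\Theta_1\le q-2$;
\item[iii)] $\ell(a)\le\max\ell-n/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on $\cG_n$ with $n$ large. Maximize $\ell$ over the polynomials $\Theta=\sigma\,b\,x^k\check c$ with $\sigma\ne0$, $b\in\cA_{q-k}$ and $c\in\cA_k$. Here $\alpha=bc$. Comparison with $b=c=1$ and \eqref{eq:poly} give $R(\alpha)\le\|\y\|^2=O(n)$. By Lemma~\ref{lem:large}, the $z_j$ stay away from the circle, which proves i). The polynomials satisfying i) form an open subset of $\RR^{q+1}$ contained in our family. So $a$ is a local maximum.

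Since $k$ is odd, one of the $z_j$ of $c$ is real. No $z_j$ of $\theta/\theta_0$ is real. Hence $\gamma$ lies in a fixed compact set of positive symbols that avoids $f$. Lemma~\ref{lem:whittle} gives iii), and shows that the gradient of $\ell$ in $\gamma$ is nonzero.

Suppose that $b$ and $c$ have no real $z_j$ in common. Then every element of $\cA_q$ near $bc$ is a product of real polynomials near $b$ and $c$. Indeed, each cluster around a real $z_j$ goes entirely to one factor, and the other clusters can be divided in conjugate pairs. So $a\mapsto\gamma$ maps neighborhoods of $a$ onto neighborhoods of $\gamma$, and the gradient in $\gamma$ vanishes. This contradiction proves ii).
\end{proof}

\begin{example}
For $q=2$, the maximum in Theorem~\ref{thm:spurious} is $a=\sigma(-z,\,1+z^2,\,-z)$. It belongs to the family $a_0=a_2$, $a_1\ne0$ of \cite[Theorem~3.5]{AR26}. Thus, for every invertible \emph{MA($2$)} process with non-real roots, this family contains a spurious local maximum with probability tending to one. A numerical search over unrestricted coefficients can stop there however long the series is.
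\end{example}

\end{document}
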